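# Optimal Monitoring of Dynamic Systems with an Inaccurate Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the tracking of a belief state in a hidden Markov model with $N$ states, when the available model has KL error $\epsilon$ and the value of observation is $\gamma$. Let $\eta=\epsilon/\gamma^2$. Even-Dar, Kakade and Mansour bounded the expected KL error of the belief by $O(\eta^{1/4}\log(N/\epsilon))$, uniformly in time. We give a belief update whose error is $O(\eta\log(1/\eta))$, with no dependence on $N$ and no assumption on the transitions. For $\eta\le1/16$ and $\gamma\le1/2$, we show that no monitor can improve on this by more than a constant factor.

The earlier update mixes the belief with the uniform distribution, and we prove that its error must grow with $N$. Our update mixes in states that the sensor could confuse with the current belief. A simpler version costs the same per step as a Bayes filter and has error $O(\eta\log(1/\epsilon))$.

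## 1 Introduction

An agent that cannot see the state of its environment usually keeps a distribution over states and revises it by Bayes' rule. If its model is slightly wrong, every revision adds a little error. Whether these errors build up depends on how well the observations correct them.

Even-Dar, Kakade and Mansour (2007) measured this ability by the *value of observation* $\gamma$, the fraction of the $L_1$ distance between beliefs that is guaranteed to survive in their observation distributions. Suppose the transition and observation models have KL errors $\epsilon_T$ and $\epsilon_O$. Their main theorem, with their choice of parameters and an accurate initial belief, bounds the expected KL error at all times by

$$\frac{6\log(N/\epsilon_T)}{\gamma}\sqrt{\epsilon_T+\gamma\sqrt{\epsilon_O}}.\tag{1}$$

Their monitor adds a little of the uniform distribution after each step, so that it can recover from a wrong conviction.

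An example shows the cost of this choice. Take a slowly changing bit, watched by a noisy sensor, and add many states that the sensor would recognize at once. The new states make tracking no harder. But they absorb almost all of the uniform mass, so a monitor that is wrong about the bit takes much longer to recover. The added mass should go to the states that the sensor cannot yet rule out.

We show that this can be done for every sensor with positive value of observation. Write $\epsilon=\epsilon_T+\epsilon_O$ and $\eta=\epsilon/\gamma^2$. We assume $\eta\le1/16$; for larger $\eta$ (and $\epsilon_T\le 1$), bound (1) exceeds the error $\log N$ guaranteed by always reporting the uniform distribution. Our results on the worst-case error are as follows.

| Monitor | Upper bound | Lower bound ($\gamma\le1/2$) |
|---|---|---|
| Uniform rule | $O(\eta\log(N/\eta))$ | $\Omega(\eta\log N)$ for large $N$ |
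| Decoder rule | $O(\eta\log(1/\epsilon))$ | $\Omega(\eta\log(1/\eta))$ |
| Adapted rule | $O(\eta\log(1/\eta))$ | $\Omega(\eta\log(1/\eta))$, for every monitor |

The last row determines the optimal error. It is nearly linear in both $\epsilon_T$ and $\epsilon_O$, and four states are as hard as any number of states. We do not know how to compute the adapted rule in polynomial time. The decoder rule needs one linear program, solved in advance, and it is already optimal when $\epsilon\le\gamma^3$.

**Related Work.** The problem, the assumptions and the KL accounting in Proposition 3.5(a) come from [Even-Dar et al., 2007]. The closest later work is [Golowich et al., 2022]. It shows that with an *exact* model, a uniform initial belief is forgotten to accuracy $\delta$ in $O(\gamma^{-4}\log(N/\delta))$ steps, and also in $O(\gamma^{-2}\log^2(N/\delta))$ steps. One can try to handle model error by restarting such a filter on a sliding window. The error then accumulates over a window whose length grows with $N$.

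Other stability and robustness results assume that the transitions mix or contract [Boyen & Koller, 1998; Chigansky & van Handel, 2007; McDonald & Yüksel, 2020], or that prediction and update jointly contract total variation [González et al., 2026]. We assume neither.

Several of our tools are borrowed. Injecting states suggested by the sensor is a known heuristic in robot localization [Lenser & Veloso, 2000]. The existence of a decoder with success probability of order $\gamma^2$ is a theorem of Dor (1975) on subspaces of $L_1$. Dobson et al. (2026) prove it in the present language, note that the best decoder solves a linear program, and use it for planning with a known model. Lemma 3.12 is a change of density in the style of [Maurey, 1974]. Its proof represents an Orlicz norm by infinitely divisible variables, following [Bretagnolle & Dacunha-Castelle, 1969]; see also [Marcus & Rosiński, 2001]. We prove the forms that we need.

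**Outline.** Section 2 fixes notation. Section 3 gives the updates (3.1), the main theorem (3.2) and its proof (3.3). Section 4 proves the lower bounds.

## 2 Preliminaries

A hidden Markov model (HMM) has a state set $S$ of size $N\ge2$, a finite observation set, transitions $P(s'|s)$ and observation probabilities $O(o|s)$. We view $O$ as a matrix, so a belief $b$ has observation distribution $Ob$. The observation and transition operators are

$$(U_ob)(s)=\frac{O(o|s)b(s)}{(Ob)(o)},\qquad (Tb)(s')=\sum_sP(s'|s)b(s),$$

with $U_ob=b$ if the denominator vanishes. The true belief satisfies $b_{t+1}=TU_{o_t}b_t$. It is the law of the state $s_t$ given the history $h=(o_0,\dots,o_{t-1})$.

Logarithms are natural, and $\log_+=\max(\log,0)$. For a vector $x$, we write $x_+$ and $x_-$ for its positive and negative parts. We allow the second argument of $KL(u\|w)=\sum u\log(u/w)$ to be a *subprobability*, a nonnegative vector of mass at most one. The divergence is still nonnegative, is convex and nonincreasing in $w$, and obeys the chain rule and data processing.

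For distributions $\mu,\nu$, let $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. We use the standard inequalities

$$\|\mu-\nu\|_1^2\le2KL(\mu\|\nu),\qquad H^2(\mu,\nu)\le KL(\mu\|\nu),\qquad \sum_o\sqrt{\mu(o)\nu(o)}\le\sqrt{1-\tfrac14\|\mu-\nu\|_1^2}.\tag{2}$$

All constants hidden by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. We have not tried to optimize them.

## 3 Monitoring with an Approximate Model

The monitor knows a model $(\widehat P,\widehat O)$, with operators $\widehat T$ and $\widehat U_o$, and maintains a belief $\hat b_t$. Its error is

$$Z_t=E\big[KL(b_t\|\hat b_t)\big],$$

where the observations are drawn from the true model.

**Definition 3.1** [Even-Dar et al., 2007] *The value of observation of $O$ is $\inf_{\|x\|_1=1}\|Ox\|_1$.*

**Assumption 3.2** *The value of observation of $O$ is at least $\gamma\in(0,1]$. For every state $s$,*

$$KL(P(\cdot|s)\|\widehat P(\cdot|s))\le\epsilon_T,\qquad KL(O(\cdot|s)\|\widehat O(\cdot|s))\le\epsilon_O.$$

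*With $\epsilon=\epsilon_T+\epsilon_O$ and $\eta=\epsilon/\gamma^2$, we have $0<\eta\le1/16$.*

The assumption holds throughout this section. By (2), each column of $O-\widehat O$ has $L_1$ norm at most $\sqrt{2\epsilon_O}\le\gamma/2$. Hence

$$\|\widehat Ox\|_1\ge\tfrac\gamma2\|x\|_1\quad\text{for all }x\in\mathbb R^S.\tag{3}$$

### 3.1 The Belief Updates

Each of our monitors makes a Bayesian prediction and then mixes in a *reserve* distribution:

$$p_{t+1}=\widehat T\widehat U_{o_t}\hat b_t,\qquad \hat b_{t+1}=(1-\epsilon)p_{t+1}+\epsilon q_{t+1}.\tag{4}$$

The reserve is built from two objects that depend only on $\widehat O$ and $\gamma$. The first is a *decoder*: a stochastic matrix $D(s|o)$ with

$$\sum_oD(s|o)\widehat O(o|s)\ge\gamma^2/4\quad\text{for all }s.\tag{5}$$

To describe the second, for $y\in\mathbb R$ and $a\ge0$ put

$$g(y,a)=\int_a^\infty\frac{y^2}{y^2+z^2}\,dz=|y|\arctan\frac{|y|}{a},$$

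where $g(y,0)=\pi|y|/2$. This function is of order $\min(y^2/a,|y|)$. For vectors, let $G(x,a)=\sum_ig(x(i),a(i))$. For each belief $p$ we fix a distribution $d_p$ on $S$ such that

$$G\Big(x,\frac8\gamma d_p\Big)\le\frac8\gamma\,G(\widehat Ox,\widehat Op)\quad\text{for all }x\in\mathbb R^S.\tag{6}$$

Thus any change to $p$ that is hard to detect is also small when measured against $d_p$. Lemmas 3.10 and 3.12 show that $D$ and $d_p$ exist.

We consider three reserves. Each has an associated constant $C$ that appears in the main theorem.

| Rule | Reserve $q_t$ | $C$ |
|---|---|---|
| Uniform | the uniform distribution | $N$ |
| Decoder | $D\widehat O\hat b_t$ | $44/\gamma^2$ |
| Adapted | $\frac14p_t+\frac14d_{p_t}+\frac12D\widehat O\hat b_t$ | $8$ |

The uniform rule is that of [Even-Dar et al., 2007], with mixing weight $\epsilon$. For the other two rules, (4) is a linear equation in $\hat b_t$. The respective solutions are

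$$\hat b_t=(1-\epsilon)(\mathrm{Id}-\epsilon D\widehat O)^{-1}p_t,\qquad \hat b_t=\big(\mathrm{Id}-\tfrac\epsilon2D\widehat O\big)^{-1}\Big((1-\tfrac{3\epsilon}4)p_t+\tfrac\epsilon4d_{p_t}\Big).$$

Expanding the inverses as geometric series shows that both are distributions. In particular, the decoder rule is an ordinary Bayes filter with a modified transition matrix. That matrix is computed once, after solving the linear program (5).

### 3.2 The Monitoring Guarantee

**Theorem 3.3** *Use any of the three rules, with its constant $C$. Let*

$$m=\Big\lceil\frac{1600}{\gamma^2}\Big\rceil,\qquad n=\Big\lceil\frac{32}{\gamma^2}\log\frac C\eta\Big\rceil,\qquad L=m+n.$$

*Then, for all initial beliefs and all $t_0,t\ge0$,*

$$Z_{t_0+t}\le(6/7)^{\lfloor t/L\rfloor}Z_{t_0}+40L\epsilon,$$

*and $L\epsilon=O(\eta\log(C/\eta))$. In particular, the adapted rule started at $\hat b_0=b_0$ satisfies*

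$$\sup_tZ_t=O\Big(\frac{\epsilon_T+\epsilon_O}{\gamma^2}\,\log\frac{\gamma^2}{\epsilon_T+\epsilon_O}\Big).$$

If $b_0$ is unknown, the number of states affects only the time needed to reach this accuracy.

**Corollary 3.4** *Start the adapted rule from the uniform distribution. For an absolute constant $c$ and every $b_0$, we have $Z_t=O(\eta\log(1/\eta))$ whenever*

$$t\ge\frac c{\gamma^2}\min\Big\{\log\frac N\eta,\ \log\frac1\eta\cdot\log\frac{\log N}\eta\Big\}.$$

### 3.3 The Analysis

We work in blocks of $L$ steps. If the monitor predicts the observations badly during a block, the Bayesian updates reduce its error. If it predicts them well, its reserves cover nearly all of the true belief. The first $m$ steps then collect enough reserve mass, and the remaining $n$ steps turn that mass into an accurate belief.

Let $u_t(h,s)$ be the true joint law of the history and the state at time $t$. The monitor defines another joint law,

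$$v_t(h,s)=\hat b_t(s)\prod_{i<t}(\widehat O\hat b_i)(o_i),$$

where the beliefs are computed along $h$. We write $u_t(h)$ and $v_t(h)$ for the marginals. Also set

$$I_t=E\big[KL(Ob_t\|\widehat O\hat b_t)\big],\qquad \tau_C(b,q)=\sum_sb(s)\log_+\frac{b(s)}{Cq(s)},\qquad \bar\epsilon=\epsilon+\log\frac1{1-\epsilon}\le3\epsilon.$$

Here $I_t$ is the prediction error, and $\tau_C(b,q)$ measures the part of $b$ that $Cq$ fails to cover. The theorem follows from three propositions, whose proofs we postpone.

**Proposition 3.5** *(Accumulation)*

*(a) For every $t$, we have $Z_t+\sum_{i<t}I_i\le Z_0+t\bar\epsilon$.*

*(b) There is a subprobability $w\le\frac C{\epsilon m}v_m$ such that*

$$KL(u_m\|w)\le\sum_{i<m}I_i+m\bar\epsilon+\frac1m\sum_{j=1}^mE\big[\tau_C(b_j,q_j)\big].$$

**Proposition 3.6** *(Recovery) Let $w$ be a subprobability with $w\le Bv_j$. For every $k\ge0$,*

$$Z_{j+k}\le3KL(u_j\|w)+3k\bar\epsilon+3B^{3/4}e^{-\gamma^2k/16}.$$

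**Proposition 3.7** *(Coverage) For every $t\ge1$, every history and every belief $b$,*

$$\tau_C(b,q_t)\le\frac{1600}{\gamma^2}\Big(KL(Ob\|\widehat O\hat b_t)+\bar\epsilon\Big).$$

**Proof of Theorem 3.3:** Consider the first block, and assume $Z_0<\infty$. Proposition 3.7 gives $E[\tau_C(b_j,q_j)]\le m(I_j+\bar\epsilon)$. Hence the subprobability of Proposition 3.5(b) satisfies

$$KL(u_m\|w)\le2\sum_{i\le m}I_i+2m\bar\epsilon\le2(Z_0-Z_L+L\bar\epsilon)+2m\bar\epsilon,$$

where the second step uses part (a) and $L>m$.

Since $\epsilon m\ge\eta$, we may apply Proposition 3.6 with $j=m$, $k=n$ and $B=C/\eta$. Its last term is at most $3B^{-5/4}\le3\eta$. Therefore

$$Z_L\le6(Z_0-Z_L)+12L\bar\epsilon+3\eta,$$

which rearranges to

$$Z_L\le\tfrac67Z_0+\tfrac17(12L\bar\epsilon+3\eta).$$

The initial beliefs were arbitrary. By conditioning on the history and then averaging, this inequality and Proposition 3.5(a) hold from any starting time. Iterate the inequality over complete blocks, and use part (a) for the remaining steps:

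$$Z_{t_0+t}\le(6/7)^{\lfloor t/L\rfloor}Z_{t_0}+13L\bar\epsilon+3\eta.$$

Finally, $\bar\epsilon\le3\epsilon$ and $3\eta\le L\epsilon$. □

**Proof of Corollary 3.4:** We have $Z_0\le\log N$, so the second time bound follows directly from the theorem.

For the first, apply Proposition 3.6 with $j=0$, $w=b_0$, $B=N/\eta$ and $k=\lceil32\gamma^{-2}\log(N/\eta)\rceil$. This gives $Z_k=O(\eta\log(N/\eta))$. Put $r=\log(N/\eta)/\log(1/\eta)\ge1$. After $\lceil7r\rceil$ further blocks, the coefficient of $Z_k$ in the theorem is at most $e^{-r}\le1/r$. These blocks take $O(\gamma^{-2}\log(N/\eta))$ steps. □

#### Accumulation Analysis

Define two positive linear maps from vectors on pairs $(h,s)$ at time $t$ to such vectors at time $t+1$:

$$(Rw)(ho,s')=(1-\epsilon)\sum_sw(h,s)\widehat O(o|s)\widehat P(s'|s),$$

$$(F_tw)(ho,s')=\sum_sw(h,s)\widehat O(o|s)\Big[(1-\epsilon)\widehat P(s'|s)+\epsilon q_{t+1}(s')\Big].$$

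Here $q_{t+1}$ is the reserve that the monitor uses after the history $ho$. It does not depend on $w$. The map $F_t$ preserves mass, and $F_tw\ge Rw$ for $w\ge0$. By (4),

$$v_{t+1}=F_tv_t=Rv_t+\epsilon e_{t+1},\qquad\text{where } e_j(h,s)=v_j(h)q_j(s).\tag{7}$$

**Lemma 3.8** *For every subprobability $w$ at time $t$,*

$$KL(u_{t+1}\|F_tw)\le KL(u_{t+1}\|Rw)\le KL(u_t\|w)+\bar\epsilon.$$

**Proof:** The first inequality is monotonicity. For the second, compare the measures

$$u_t(h,s)O(o|s)P(s'|s)\qquad\text{and}\qquad(1-\epsilon)w(h,s)\widehat O(o|s)\widehat P(s'|s).$$

By the chain rule, their divergence is at most $KL(u_t\|w)+\epsilon_O+\epsilon_T+\log\frac1{1-\epsilon}$. Summing out $s$ cannot increase it. □

**Proof of Proposition 3.5:** By the chain rule, the divergence between the history marginals of $u_t$ and $v_t$ is $\sum_{i<t}I_i$. Thus $KL(u_t\|v_t)=Z_t+\sum_{i<t}I_i$, and Lemma 3.8 gives (a).

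For (b), define $f_j(h,s)=v_j(h)\min\{b_j(s),Cq_j(s)\}$ for $1\le j\le m$. This is a subprobability with $f_j\le Ce_j$ and

$$KL(u_j\|f_j)=\sum_{i<j}I_i+E\big[\tau_C(b_j,q_j)\big].$$

Let $w=\frac1m\sum_{j=1}^mR^{m-j}f_j$. Unrolling (7) gives $v_m\ge\epsilon\sum_{j=1}^mR^{m-j}e_j$, so $w\le\frac C{\epsilon m}v_m$. The bound on $KL(u_m\|w)$ follows from convexity and Lemma 3.8. □

#### Recovery Analysis

For a signed vector $x$ on pairs $(h,s)$, let

$$\Phi(x)=\sum_h\sqrt{\|x(h,\cdot)_+\|_1\,\|x(h,\cdot)_-\|_1}.$$

**Lemma 3.9** *For every $x$ at time $t$, we have $\Phi(F_tx)\le e^{-\gamma^2/8}\Phi(x)$.*

**Proof:** Fix $h$. If $x(h,\cdot)$ has only one sign, neither $h$ nor its extensions contribute. Otherwise write $x(h,\cdot)=\alpha\mu-\alpha'\mu'$, where $\alpha,\alpha'>0$ and $\mu,\mu'$ are distributions with disjoint supports. By (3), $\|\widehat O\mu-\widehat O\mu'\|_1\ge\gamma$.

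The vector $(F_tx)(ho,\cdot)$ is a difference of nonnegative vectors of masses $\alpha(\widehat O\mu)(o)$ and $\alpha'(\widehat O\mu')(o)$. These numbers bound the masses of its positive and negative parts. By (2), the extensions of $h$ contribute at most

$$\sqrt{\alpha\alpha'}\sum_o\sqrt{(\widehat O\mu)(o)\,(\widehat O\mu')(o)}\le\sqrt{\alpha\alpha'}\sqrt{1-\gamma^2/4}.$$

Sum over $h$. □

**Proof of Proposition 3.6:** Let $K=KL(u_j\|w)+k\bar\epsilon$, which we may assume is finite. Put $u=u_{j+k}$, $v=v_{j+k}$ and $w'=F_{j+k-1}\cdots F_jw$. Then $w'$ is a subprobability, $w'\le Bv$, and $KL(u\|w')\le K$ by Lemma 3.8.

On the support of $v$, let $\rho=w'/v\in[0,B]$. Let $r(h)$ and $\sigma^2(h)$ be the mean and variance of $\rho(h,\cdot)$ under $v(\cdot|h)$.

We first bound the variance. Any random variable $\rho\in[0,B]$ satisfies

$$\mathrm{Var}(\rho)=2\int_0^B\min\{E(\rho-c)_+,\,E(\rho-c)_-\}\,dc,$$

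as one sees by splitting the integral at the mean. By Cauchy–Schwarz, $\Phi(w-cv_j)\le\sum_h\sqrt{c\,w(h)v_j(h)}\le\sqrt c$. Bounding the minimum by the geometric mean and applying Lemma 3.9, we get

$$\sum_hv(h)\sigma^2(h)\le2\int_0^B\Phi(w'-cv)\,dc\le\tfrac43B^{3/2}e^{-\gamma^2k/8}.\tag{8}$$

Next we pass to the true law $u$. On the support of $w'$, which contains that of $u$, define

$$f(h,s)=\log\frac{w'(s|h)}{v(s|h)}=\log\frac{\rho(h,s)}{r(h)}.$$

The divergence between the history marginals of $u$ and $w'$ is nonnegative, so

$$Z_{j+k}=E_u\log\frac{u(s|h)}{w'(s|h)}+E_uf\le K+E_uf.$$

Jensen's inequality, applied to $E_u\log(w'e^{f/2}/u)$, gives

$$E_uf\le2K+2\log\sum_{h,s}w'e^{f/2}.$$

For each $h$ with $r(h)>0$, Cauchy–Schwarz gives

$$\sum_sw'e^{f/2}=v(h)\frac{E_v[\rho^{3/2}|h]}{\sqrt{r(h)}}\le v(h)\sqrt{E_v[\rho^2|h]}\le v(h)\big(r(h)+\sigma(h)\big).$$

Now $\sum_hv(h)r(h)=\|w'\|_1\le1$. Using $\log(1+x)\le x$, we conclude that

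$$Z_{j+k}\le3K+2\Big(\sum_hv(h)\sigma^2(h)\Big)^{1/2}.$$

Substituting (8) completes the proof. □

#### Coverage Analysis

The decoder controls the states where $b(s)/q(s)$ is larger than about $\gamma^{-2}$. The distribution $d_p$ controls the ratios between a constant and $\gamma^{-2}$. The first lemma is known [Dor, 1975; Dobson et al., 2026], and we include a proof for completeness.

**Lemma 3.10** *There is a decoder satisfying (5).*

**Proof:** Let $\chi\in\{\pm1\}^S$. By (3), the functional $\widehat Ox\mapsto\langle\chi,x\rangle$ has norm at most $2/\gamma$ on the range of $\widehat O$, with the $L_1$ norm. By Hahn–Banach, there is a vector $\phi_\chi$ with $\|\phi_\chi\|_\infty\le2/\gamma$ and $\widehat O^\top\phi_\chi=\chi$.

Take $\chi$ uniformly at random and let $\psi_s(o)=E[\chi(s)\phi_\chi(o)]$. Then $\sum_o\widehat O(o|s)\psi_s(o)=1$. Bessel's inequality gives $\sum_s\psi_s(o)^2\le4/\gamma^2$. So there is a stochastic matrix with $D(s|o)\ge\frac{\gamma^2}4\psi_s(o)^2$, and Jensen's inequality gives (5). □

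**Lemma 3.11** *If $D$ satisfies (5), then for every belief $b$ and every observation distribution $\nu$,*

$$\tau_{44/\gamma^2}(b,D\nu)\le\frac{16}{\gamma^2}KL(Ob\|\nu).$$

**Proof:** The decoder also works for the true sensor. Since $D(s|o)\le1$, the triangle inequality in $L_2$ gives

$$\Big(\sum_oD(s|o)O(o|s)\Big)^{1/2}\ge\frac\gamma2-H\big(O(\cdot|s),\widehat O(\cdot|s)\big)\ge\frac\gamma2-\sqrt{\epsilon_O}\ge\frac\gamma4.$$

Hence $DOb\ge\theta b$ coordinatewise, where $\theta=\gamma^2/16$.

For $a,a'\ge0$ we have $a\log(a/a')-a+a'\ge a\log_+(a/(ea'))$, and the right side is nondecreasing in $a$. Summing over states,

$$KL(Ob\|\nu)\ge KL(DOb\|D\nu)\ge\theta\sum_sb(s)\log_+\frac{\theta b(s)}{e\,(D\nu)(s)}.$$

The claim follows because $e/\theta\le44/\gamma^2$. □

**Lemma 3.12** *For every belief $p$ there is a distribution $d_p$ satisfying (6).*

**Proof:** Let $\nu=\widehat Op$. The function $G(x,a)$ is continuous, convex and nonincreasing in $a\ge0$. By compactness of the simplex, it suffices to satisfy (6) for finitely many nonzero vectors $x_1,\dots,x_k$. By (3), each $G(\widehat Ox_i,\nu)$ is positive. The minimax theorem, applied to the ratios $G(x_i,8d/\gamma)/G(\widehat Ox_i,\nu)$, reduces the task to the following. Given weights $\alpha_i\ge0$ with $\sum_i\alpha_iG(\widehat Ox_i,\nu)=1$, find a distribution $d$ such that

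$$\sum_i\alpha_i\,G(x_i,8d/\gamma)\le8/\gamma.\tag{9}$$

Let $\xi_1,\dots,\xi_k$ be independent, where $\xi_i$ is the sum of a Poisson$(\alpha_i)$ number of independent variables with density $e^{-|x|}/2$. Its characteristic function is $\exp(-\alpha_i\theta^2/(1+\theta^2))$. Apply the identity $|X|=\frac2\pi\int_0^\infty(1-\cos\theta X)\,\theta^{-2}d\theta$ and substitute $z=1/\theta$. For every $y\in\mathbb R^k$ this gives

$$\frac\pi2E\Big|\sum_i\xi_iy_i\Big|=\int_0^\infty\big(1-e^{-\Psi_y(z)}\big)dz,\qquad\Psi_y(z)=\sum_i\frac{\alpha_iy_i^2}{y_i^2+z^2}.$$

The integral lies between $J(y)/2$ and $J(y)$, where

$$J(y)=\int_0^\infty\min\{1,\Psi_y(z)\}\,dz=\min_{a\ge0}\Big\{a+\sum_i\alpha_ig(y_i,a)\Big\}.\tag{10}$$

The second equality holds because $\Psi_y$ is nonincreasing and tends to zero.

Now apply (3) to the random vector $\sum_i\xi_ix_i$ and take expectations:

$$\sum_sJ\big((x_i(s))_i\big)\le\frac4\gamma\sum_oJ\big(((\widehat Ox_i)(o))_i\big)\le\frac4\gamma\Big(1+\sum_i\alpha_iG(\widehat Ox_i,\nu)\Big)=\frac8\gamma.$$

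The second inequality takes $a=\nu(o)$ in (10). On the left, let $a(s)$ attain the minimum in (10). Then

$$\|a\|_1+\sum_i\alpha_iG(x_i,a)\le8/\gamma.$$

So there is a distribution $d\ge\gamma a/8$, and it satisfies (9). □

**Proof of Proposition 3.7:** Drop the index $t$, and let $I=KL(Ob\|\widehat O\hat b)$, which we may assume is finite. For the uniform rule, $\tau_N(b,q)=0$. For the decoder rule, use Lemma 3.11.

Consider the adapted rule. Since $q\ge\frac12D\widehat O\hat b$, Lemma 3.11 gives $\tau_{88/\gamma^2}(b,q)\le16I/\gamma^2$. In particular, $z_s=b(s)/q(s)$ is finite on the support of $b$. Splitting the logarithm at $88/\gamma^2$,

$$\tau_8(b,q)\le\frac{16I}{\gamma^2}+\sum_{s:\,z_s>8}b(s)\min\Big\{\log\frac{z_s}8,\ \log\frac{11}{\gamma^2}\Big\}.\tag{11}$$

We have $\log(z/8)\le z/(8e)\le3z/64$ and $\log(11/\gamma^2)\le3/\gamma$. So the minimum in (11) is at most $\frac3\gamma\min\{\gamma z_s/64,1\}$.

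Let $x=b-p$. Both $p(s)$ and $d_p(s)$ are at most $4q(s)=4b(s)/z_s$. When $z_s>8$, it follows that $x(s)\ge b(s)/2$ and

$$g\Big(x(s),\frac8\gamma d_p(s)\Big)\ge\frac{b(s)}2\arctan\frac{\gamma z_s}{64}\ge\frac{b(s)}3\min\Big\{\frac{\gamma z_s}{64},1\Big\}.$$

By (6), the sum in (11) is therefore at most

$$\frac9\gamma G\Big(x,\frac8\gamma d_p\Big)\le\frac{72}{\gamma^2}G(\widehat Ob-\widehat Op,\widehat Op).$$

For numbers $a,a'\ge0$ we have $g(a-a',a')\le7(\sqrt a-\sqrt{a'})^2$. To see this, use $g\le(a-a')^2/a'$ if $\sqrt a<1.6\sqrt{a'}$, and $g\le\frac\pi2|a-a'|$ otherwise. Thus $G(\widehat Ob-\widehat Op,\widehat Op)\le7H^2(\widehat Ob,\widehat Op)$.

Convexity gives $KL(Ob\|\widehat Ob)\le\epsilon_O$. Since $\hat b\ge(1-\epsilon)p$, we also have $KL(\widehat Op\|\widehat O\hat b)\le\log\frac1{1-\epsilon}$. Hence, by (2),

$$H^2(\widehat Ob,\widehat Op)\le3\Big(H^2(\widehat Ob,Ob)+H^2(Ob,\widehat O\hat b)+H^2(\widehat O\hat b,\widehat Op)\Big)\le3(I+\bar\epsilon).$$

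Altogether $\tau_8(b,q)\le(16+72\cdot21)(I+\bar\epsilon)/\gamma^2$, and $16+72\cdot21<1600$. □

## 4 Lower Bounds

In the next theorem a monitor is any map from histories to beliefs. It may depend on the approximate model, on the parameters and on the true initial belief. Its memory and running time are unrestricted.

**Theorem 4.1** *Let $0<\gamma\le1/2$ and $0<\eta=\epsilon/\gamma^2\le1/16$. Let $(\epsilon_T,\epsilon_O)$ be either $(\epsilon,0)$ or $(0,\epsilon)$. On at most four states there are an initial belief, an approximate model, and two true models satisfying Assumption 3.2, such that every monitor has*

$$Z_t\ge\frac1{576}\,\eta\log\frac1\eta\qquad\text{at } t=\Big\lceil\frac{\log(1/\eta)}{12\gamma^2}\Big\rceil$$

*in at least one of the two.*

For a general split of $\epsilon$, one of $\epsilon_T,\epsilon_O$ is at least $\epsilon/2$. We can also add unreachable states, each with its own observation. Together with Theorem 3.3, this shows that in the stated range the minimax value of $\sup_tZ_t$, with known initial belief, is $\Theta(\eta\log(1/\eta))$ for every $N\ge4$.

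**Proof:** Let $\delta=1-e^{-\epsilon}$, so that $\epsilon/2\le\delta\le\epsilon\le1/64$. Let $\beta=\gamma/(1-2\delta)\le32\gamma/31$. Consider a sensor that reports a bit correctly with probability $(1+\beta)/2$. Its value of observation is $\beta$.

For a reading $y_i$, let $\Lambda_i=O(y_i|1)/O(y_i|0)$. In state 0 its mean is 1. In state 1 its mean is

$$1+\frac{4\beta^2}{1-\beta^2}\le1+6\gamma^2.\tag{12}$$

The choice of $t$ gives $\delta t\le\eta(\frac1{12}\log\frac1\eta+\frac14)$ and $e^{6\gamma^2t}\le e^{3/2}\eta^{-1/2}$. Since $\sqrt\eta\log(1/\eta)\le2/e$ and $\sqrt\eta\le1/4$, we obtain

$$\delta t\le\tfrac12,\qquad\delta t\,e^{6\gamma^2t}\le1.\tag{13}$$

*Transition error.* The state is a bit that starts at 0 and is read by this sensor. In the first true model it never changes. In the second it flips with probability $\delta$ at each step. The approximate model is the second one, so the transition error is at most $\log\frac1{1-\delta}=\epsilon$. We label the two models by $0$ and $\delta$.

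Let $y=(y_0,\dots,y_{t-1})$, and put

$$V(y)=\frac{\Pr_\delta(y)}{\Pr_0(y)},\qquad \pi(y)=\Pr\nolimits_\delta(s_t=1\mid y).$$

The path without flips shows that $V\ge(1-\delta)^t\ge1/2$. Let $z(y)$ be the probability that the monitor gives to state 1. By $KL\ge H^2$,

$$Z_t^0+2Z_t^\delta\ge E_0\big[z+(\sqrt\pi-\sqrt z)^2\big]\ge\tfrac12E_0\pi.\tag{14}$$

Counting only paths with exactly one flip gives $\pi\ge W/V$, where

$$W=\delta(1-\delta)^{t-1}\sum_{j=1}^t\prod_{i=j}^{t-1}\Lambda_i.$$

We have $E_0W=t\delta(1-\delta)^{t-1}\ge\delta t/2$. In the second model, some flip occurs with probability at most $\delta t$. Given any state path the readings are independent, so by (12) each product has mean at most $e^{6\gamma^2t}$. By (13),

$$E_\delta W\le(1+\delta t\,e^{6\gamma^2t})E_0W\le2E_0W.$$

Cauchy–Schwarz now gives

$$E_0\pi\ge\frac{(E_0W)^2}{E_0[WV]}=\frac{(E_0W)^2}{E_\delta W}\ge\frac{\delta t}4\ge\frac\eta{96}\log\frac1\eta.$$

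With (14), this proves the bound.

*Observation error.* The state is now a pair of bits $(x_i,f_i)$. The $f_i$ are independent and uniform, $x_0=0$, and $x_{i+1}=x_i\oplus f_i$. These dynamics are known exactly. The observation is $(y_i,f_i\oplus e_i)$, where $y_i$ is the sensor's reading of $x_i$. In the first model $e_i=0$. In the second, which is also the approximate model, the $e_i$ are independent Bernoulli$(\delta)$ bits.

The observation error is at most $\epsilon$. Applying the $L_1$ lower bound to one coordinate at a time shows that both models have value of observation at least $\beta(1-2\delta)=\gamma$.

Let $c_i=\bigoplus_{j<i}(f_j\oplus e_j)$, which the monitor knows. Then $x_i\oplus c_i=\bigoplus_{j<i}e_j$, and $y_i\oplus c_i$ is a noisy reading of this bit. This pair is the two-state system above, and it is independent of the observed sequence $(f_j\oplus e_j)_j$. Condition on that sequence and map both beliefs to the law of $x_t\oplus c_t$. By data processing, (14) holds again, with the same value of $E_0\pi$. □

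We next show that no choice of mixing weight makes the uniform rule independent of $N$.

**Proposition 4.2** *Fix $\gamma$ and $\epsilon$ as in Theorem 4.1. For all large $N$ there is an $N$-state instance with $\epsilon_T=\epsilon$, $\epsilon_O=0$ and $\hat b_0=b_0$ on which the uniform rule, with any mixing weight $\lambda\in[0,1]$, has $\sup_tZ_t\ge\frac\eta{200}\log N$.*

**Proof:** States 0 and 1 are read by the binary sensor with $\beta=\gamma$. Every other state has its own observation. The system starts at 0, and all states except 0 are absorbing. It moves from 0 to 1 with probability $\delta=\epsilon/\log N$ in the true model and $\delta/N$ in the approximate one, and otherwise stays at 0. The transition error is at most $\delta\log N=\epsilon$.

Take $t=\lfloor\log N/(48\gamma^2)\rfloor$ and $\zeta=N^{-1/2}$. Since $b_t$ is supported on two states,

$$Z_t\ge E\log\frac1{\hat b_t(s_t)}-\log2.$$

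If $1-\lambda<\zeta$, then $\hat b_t(s_t)\le2\zeta$, and the claim follows for large $N$.

Otherwise let $\omega_j=\hat b_j(1)/\hat b_j(0)$. After each observation the monitor's posterior is supported on $\{0,1\}$, with odds $\Lambda_j\omega_j$. Both $\delta/N$ and $\lambda/(N(1-\lambda))$ are at most $\zeta$. So whenever $\Lambda_j\omega_j\le1$,

$$\omega_{j+1}\le\frac{\Lambda_j\omega_j+3\zeta}{1-\zeta}\le\Lambda_j\omega_j+8\zeta.$$

Define $Y_0=0$ and $Y_{j+1}=\Lambda_jY_j+8\zeta$. Given any state path, (12) yields $EY_j\le8\zeta te^{6\gamma^2t}\le8tN^{-3/8}$ for $j\le t$. By Markov's inequality and a union bound, $\max_{j\le t}Y_j\le N^{-1/4}$ with conditional probability at least $1-8t^2N^{-1/8}$. On this event, induction gives $\omega_j\le Y_j$ for all $j\le t$, and so $\hat b_t(1)\le N^{-1/4}$.

As $N\to\infty$, the probability that $s_t=1$ tends to $1-e^{-\eta/48}\ge\eta/49$. Hence $Z_t\ge(1-o(1))\frac\eta{196}\log N-\log2$, uniformly in $\lambda$. □

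## 5 Conclusions and Open Problems

For $\gamma\le1/2$ and $\eta\le1/16$, the worst-case cost of monitoring with an inaccurate model is $\Theta(\eta\log(1/\eta))$. Transition errors and observation errors cost the same, and the size of the state space plays no role.

Three questions remain. The first is whether a polynomial-time monitor attains this rate throughout the range; our bound for the decoder rule has an extra term $O(\eta\log(1/\gamma))$, which matters only when $\epsilon>\gamma^3$. The second is the exact rate as $\gamma$ approaches 1, where our upper bound holds but our lower bound does not apply. The third is whether the reserve can be kept in factored form, so that the guarantee becomes usable in dynamic Bayesian networks with exponentially many states.
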